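\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}
\title{Admission Control by Weighted Utilities:\\A Counterexample and a Short Proof\\of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the admission control scheme of Jaramillo and Ying for single-hop wireless networks, in which a new link probes the network with a smaller utility weight than the admitted links. Their main theorem asserts that a bound on the ratio of the weights, depending only on the channel means, protects the admitted links. This is false as stated: we give a counterexample with six links. We then prove a corrected theorem from one linear inequality. It recovers the published bound when the conflict graph is perfect or a line graph, and it covers every conflict graph under a modified bound. We also prove their second theorem, on the rates of the stochastic system, in full and without its condition on the weights.
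\end{abstract}

\section{Introduction}

A voice or video flow is useful only if it receives a certain minimum rate. Before a network accepts such a flow, it should therefore find out whether that rate is available once all earlier commitments are met. In a wireless network the answer depends on the whole pattern of interference, and the capacity region is hard to describe.

Jaramillo and Ying \cite{JY} proposed letting the network find the answer. Each link has a utility that is linear up to the requested rate and constant afterwards. The slope is $u$ for the admitted links and $u_n$ for the new link $n$. Their main result \cite[Theorem~1]{JY} says that if
\begin{equation}
\label{published}
u_n < u \min_{l} \{\bar c_l\} / \bar c_n ,
\end{equation}
where $\bar c_l$ is the success probability of link $l$, then maximizing total utility leaves the admitted links at their requested rate and gives the new link what remains. From this they derive rate guarantees for a queueing algorithm \cite[Theorem~2 and Corollary~1]{JY}.

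Our aim is a simple proof of these results. For the first theorem no proof at full strength is possible, because the statement is false. Our contributions are the following.
\begin{enumerate}
\item We give a counterexample to \cite[Theorem~1]{JY} with six links and perfect channels. Larger examples show that dividing the right side of \eqref{published} by an absolute constant does not repair it (Proposition~\ref{wheel}).

\item We prove the intended conclusion for every conflict graph under a corrected condition on the weights (Theorem~\ref{static}). The proof uses one tight constraint and constructs no scheduling policies. The original condition \eqref{published} suffices for perfect graphs and for line graphs (Corollary~\ref{classes}).

\item We prove \cite[Theorem~2 and Corollary~1]{JY} for every conflict graph and all positive weights (Theorem~\ref{stochastic}). The published proof invokes the false theorem. Ours needs one drift estimate and no information about the optimal allocation.
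\end{enumerate}

\section{Related Work}

The model, the utilities and the algorithm are those of \cite{JY}, whose results we cite by their numbers in the arXiv version. We know of no earlier correction or alternative proof.

Replacing a strict priority by a weighted sum is a classical device. In linear programming suitable weights exist but depend on the instance \cite{Sherali}. Priority inversions under fixed weights were recently exhibited for multi-hop satellite routing in \cite{LEO}. Our proof of Theorem~\ref{static} is an instance of the exact penalty principle, by which a penalty weight should exceed the corresponding Lagrange multiplier \cite{Bertsekas}. Its part (b) adapts the standard bound on multipliers at a Slater point; see, e.g., \cite{Nedic}.

Up to a scaling of coordinates, the capacity region is a stable set polytope. See \cite{Ganesan} for the use of this fact in admission control. Linear descriptions are due to Chv\'atal \cite{Chvatal} for perfect graphs and to Edmonds \cite{Edmonds} for line graphs. Our counterexample rests on the well-known odd wheel inequality \cite{Padberg,Cheng}, and the determinant bound in Lemma~\ref{kappa} is standard for $0/1$ polytopes \cite{Ziegler}.

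Max-weight scheduling comes from \cite{Tassiulas}. The drift computation is the usual one \cite{Neely05,Neely10} and also appears in the appendices of \cite{JY}. The only change we make is to apply it to a feasible allocation that need not be optimal.

\section{System Model}

The admitted links form the set $\cL=\{1,\dots,L\}$, with $L\geq1$. The new link is $n=L+1$, and $\cL^+=\cL\cup\{n\}$. Every link requests the same rate $\bar x>0$.

Two links are adjacent in the \emph{conflict graph} $H$ on $\cL^+$ if they interfere. As in \cite{JY}, no restriction is placed on which pairs interfere. A \emph{schedule} is the incidence vector $\mathbf{s}\in\{0,1\}^n$ of a set of pairwise nonadjacent links, and $\cS$ is the set of schedules.

In each time slot $t$ a schedule $\mathbf{s}(t)$ is chosen, and link $l$ can then deliver $c_l(t)s_l(t)$ packets. The channel state $c_l(t)$ is Bernoulli with mean $\bar c_l>0$, independent of the past and of the decisions made in slot $t$.

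\section{Optimization Framework}

\begin{definition}
Let $\cP$ be the convex hull of $\cS$. The \emph{capacity region} is $\cC=\{(\bar c_l y_l)_{l\in\cL^+} : \y\in\cP\}$.
\fin
\end{definition}

Both polytopes are down-closed in $\mathbb{R}_+^n$, and $\cP$ contains the unit vectors. If a facet inequality $\w\cdot\y\leq b$ of $\cP$ has $w_l<0$, down-closure puts the facet in the plane $y_l=0$. Thus every facet other than the coordinate facets has the form $\w\cdot\y\leq1$ with $\w\geq0$. Writing $\cW$ for the finite set of these vectors $\w$, we have
\begin{equation}
\label{facets}
\cC=\Big\{\x\geq0 : \sum_{l\in\cL^+} \frac{w_l}{\bar c_l}\,x_l\leq1 \text{ for all } \w\in\cW\Big\}.
\end{equation}

We assume throughout, as do the theorems of \cite{JY}, that the admitted links can be served: $(\bar x,\dots,\bar x,0)\in\cC$. Let $\hat x$ be the largest number in $[0,\bar x]$ for which
\begin{equation*}
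\x^\circ=(\bar x,\dots,\bar x,\hat x)\in\cC .
\end{equation*}
The new link should be admitted exactly when $\hat x=\bar x$.

Fix weights $u,u_n>0$, put $u_l=u$ for $l\in\cL$, and define
\begin{equation*}
U_l(x_l)=u_l\min\{x_l,\bar x\},\qquad U(\x)=\sum_{l\in\cL^+}U_l(x_l).
\end{equation*}
The problem called the \emph{new system} in \cite{JY} is to maximize $U$ over $\cC$. Truncating rates at $\bar x$ preserves both feasibility and utility, so we write it as
\begin{equation}
\label{problem}
\max_{\x\in\cC_0}U(\x),\qquad \cC_0=\cC\cap[0,\bar x]^n .
\end{equation}
On $\cC_0$ the function $U$ is linear.

\begin{definition}
The weights $u,u_n$ are \emph{safe} if $\x^\circ$ is the unique solution of \eqref{problem}.
\fin
\end{definition}

\section{The Admission Control Problem}

We first recall the algorithm and bound its utility. We then give the counterexample, the corrected theorem and the stochastic guarantees. Proposition~\ref{wheel} and Theorem~\ref{static} use none of the lemmas.

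\subsection{Scheduler and Resource Allocator}

Fix $\epsilon>0$ and $X_{max}\geq\bar x$. Given the queue lengths $\q(t)$, the algorithm of \cite{JY} chooses
\begin{align}
\mathbf{s}(t)&\in\mathop{\arg\max}_{\mathbf{s}\in\cS}\sum_{l\in\cL^+}q_l(t)\bar c_l s_l, \label{scheduler}\\
x_l(t)&\in\mathop{\arg\max}_{0\leq x\leq X_{max}}\Big\{\frac1\epsilon U_l(x)-q_l(t)x\Big\}. \label{allocator}
\end{align}
Ties may be broken arbitrarily. Then $a_l(t)\geq0$ packets enter queue $l$. Given the past and the current decisions, $a_l(t)$ has mean $x_l(t)$ and variance at most $\sigma^2$. The queues evolve by
\begin{equation}
\label{queue}
q_l(t+1)=\max\{q_l(t)+a_l(t)-c_l(t)s_l(t),\,0\},
\end{equation}
and, as in \cite{JY}, we assume $E\|\q(1)\|^2<\infty$.

\subsection{Convergence Analysis}

A \emph{long-run rate vector} is any limit point $\tilde\x$ of the bounded sequence
\begin{equation*}
\mathbf{m}(T)=E\Big[\frac1T\sum_{t=1}^T\x(t)\Big].
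\end{equation*}
Put $B=n(X_{max}^2+\sigma^2+1)/2$.

\begin{lemma}
\label{drift}
Every long-run rate vector satisfies $U(\tilde\x)\geq U(\z)-B\epsilon$ for all $\z\in\cC_0$.
\fin
\end{lemma}

The proof is in Appendix~\ref{app_drift}. The bounds of Theorem~\ref{stochastic} need nothing else. The next lemma, proved in Appendix~\ref{app_limit}, is used in Corollary~\ref{tracking}. It also shows that in the Markov setting of \cite{JY} our limit points are the limits written there.

\begin{lemma}
\label{limit}
Every long-run rate vector lies in $\cC$. If the decisions and arrivals follow a fixed rule depending only on $\q(t)$, so that $\q(t)$ is a time-homogeneous Markov chain, and if this chain is irreducible, then $\mathbf{m}(T)$ converges.
\fin
\end{lemma}

\subsection{Solution to the Admission Control Problem}

According to \cite[Theorem~1]{JY}, condition \eqref{published} makes $\x^\circ$ the solution of \eqref{problem}. When all $\bar c_l=1$, that condition is just $u_n<u$. In the following network, with $u/k<u_n<u$, the vector $\x^\circ$ is not even one of the solutions.

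\begin{proposition}
\label{wheel}
Let $k\geq2$. Let $H$ consist of a cycle $R$ of $2k+1$ links, one of which is the new link, and a hub $h$ adjacent to all of $R$. Let all $\bar c_l=1$, and let $k/(3k+1)<\bar x\leq1/3$. Then the admitted links can be served, and $\hat x\leq k(1-3\bar x)<\bar x$. However, if $u_n>u/k$, the unique solution of \eqref{problem} is
\begin{equation*}
z_l=\bar x\ \ (l\in R),\qquad z_h=1-\frac{2k+1}{k}\,\bar x<\bar x .
\end{equation*}
\fin
\end{proposition}

\begin{IEEEproof}
The admitted links are the hub and a path. They split into three schedules, so each can have rate $1/3\geq\bar x$. A schedule contains either the hub alone or at most $k$ links of $R$. Hence
\begin{equation}
\label{wheelineq}
kx_h+\sum_{l\in R}x_l\leq k\qquad\text{for all }\x\in\cC,
\end{equation}
and taking $\x=\x^\circ$ gives $\hat x\leq k(1-3\bar x)$.

Choose $k$ pairwise nonadjacent links of $R$. Use each of the $2k+1$ rotations of this set with probability $\bar x/k$, and use the hub with the remaining probability $z_h\geq0$. Each link of $R$ lies in $k$ rotations, so this achieves $\z$.

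Since \eqref{wheelineq} is tight at $\z$, every $\x\in\cC_0$ satisfies $x_h-z_h\leq\frac1k\sum_{l\in R}(\bar x-x_l)$. Therefore
\begin{equation*}
U(\z)-U(\x)\geq\sum_{l\in R}\Big(u_l-\frac uk\Big)(\bar x-x_l).
\end{equation*}
The coefficients are positive. So $\z$ is optimal and every solution agrees with it on $R$. Equality of the utilities then gives agreement at $h$.
\end{IEEEproof}

For a numerical check, take $k=2$, $\bar x=0.3$, $u=1$ and $u_n=0.75$. An allocation that protects the five admitted links has utility at most $1.5+0.75\cdot0.2=1.65$. The allocation $\z$ cuts the hub to $0.25$ and has utility $1.45+0.75\cdot0.3=1.675$. This conflict graph occurs in the plane: place short links at the center and the corners of a regular pentagon of circumradius $0.8$, with interference range $1$.

The argument in \cite{JY} tests only changes that move probability $\delta$ from one schedule to one other schedule, so that the new link gains air time $\delta$ and an admitted link loses $\delta$. Because $U$ is not differentiable at $\x^\circ$, these tests do not establish optimality. On the wheel several schedules change together, and the new link gains at least $k$ times what the hub loses.

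The corrected condition accounts for this factor. For $l\in\cL$ define
\begin{equation*}
\kappa_l=\max\{w_l/w_n : \w\in\cW,\ w_n>0\}.
\end{equation*}
The set is nonempty because $\cP$ is bounded, and $\kappa_l$ depends only on the conflict graph and the choice of the new link.

\begin{theorem}
\label{static}
For any conflict graph, the weights are safe if either of the following holds:
\begin{enumerate}
\item[(a)] $\kappa_l\,u_n\bar c_n<u\,\bar c_l$ for all $l\in\cL$;
\item[(b)] for some $\Delta>0$, the admitted links alone can all be served at rate $(1+\Delta)\bar x$, and $u_n\leq\Delta u$. \fin
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $\hat x=\bar x$, then $\x^\circ$ dominates every point of $\cC_0$ and the claim is clear. Otherwise some constraint in \eqref{facets} with $w_n>0$ is tight at $\x^\circ$, or else $\hat x$ could be increased. With $p_l=w_l\bar c_n/(w_n\bar c_l)\geq0$, that constraint reads
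\begin{equation}
\label{key}
x_n-\hat x\leq\sum_{l\in\cL}p_l(\bar x-x_l)\qquad\text{for all }\x\in\cC .
\end{equation}
For $\x\in\cC_0$ it follows that
\begin{align*}
U(\x^\circ)-U(\x)&=u\sum_{l\in\cL}(\bar x-x_l)-u_n(x_n-\hat x)\\
&\geq\sum_{l\in\cL}(u-u_np_l)(\bar x-x_l).
\end{align*}
If $u_np_l<u$ for all $l\in\cL$, every solution therefore has $x_l=\bar x$ on $\cL$, and then $x_n=\hat x$ by optimality.

Under (a), $u_np_l\leq u_n\kappa_l\bar c_n/\bar c_l<u$. Under (b), put $\x=(1+\Delta)(\bar x,\dots,\bar x,0)$ in \eqref{key}. This gives $\Delta\bar x\sum_{l\in\cL}p_l\leq\hat x<\bar x$, so $u_np_l<u_n/\Delta\leq u$.
\end{IEEEproof}

Condition (b) requires only a lower bound on the spare capacity. It cannot be relaxed to $u_n\leq C\Delta u$ for any constant $C>3$. Indeed, in Proposition~\ref{wheel} we may take $1+\Delta=1/(3\bar x)$, and then $\Delta\to1/(3k)$ as $\bar x$ decreases to $k/(3k+1)$.

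We turn to the stochastic system. Bounds \eqref{old} and \eqref{new} below are those of \cite[Theorem~2]{JY}, and \eqref{total} is that of \cite[Corollary~1]{JY}. They survive the counterexample because they depend only on the feasibility of $\x^\circ$.

\begin{theorem}
\label{stochastic}
For any conflict graph and any $u,u_n>0$, every long-run rate vector satisfies
\begin{align}
\tilde x_l&\geq\bar x-\frac{B\epsilon}{u}-\frac{u_n}{u}(\bar x-\hat x)\quad(l\in\cL), \label{old}\\
\tilde x_n&\geq\hat x-\frac{B\epsilon}{u_n}, \label{new}
\end{align}
and
\begin{equation}
\label{total}
\sum_{l\in\cL}(\bar x-\tilde x_l)\leq\frac{B\epsilon}{u}+\frac{u_n}{u}(\tilde x_n-\hat x).
\end{equation}
\fin
\end{theorem}

\begin{IEEEproof}
Let $r_l=\min\{\tilde x_l,\bar x\}$. Lemma~\ref{drift} with $\z=\x^\circ$ gives
\begin{equation*}
u\sum_{l\in\cL}(\bar x-r_l)+u_n(\hat x-r_n)\leq B\epsilon .
\end{equation*}
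The terms of the sum are nonnegative, and $\tilde x_l\geq r_l$ for all $l\in\cL^+$. Keeping one term and using $r_n\leq\bar x$ gives \eqref{old}. Dropping the sum gives \eqref{new}, and keeping all of it gives \eqref{total}.
\end{IEEEproof}

The last term of \eqref{old} does not shrink with $\epsilon$. The limiting behavior is decided by the static problem.

\begin{corollary}
\label{tracking}
Suppose that \eqref{problem} has a unique solution $\x^*$. There is a constant $K$, independent of $\epsilon$, such that every long-run rate vector satisfies $|\min\{\tilde x_l,\bar x\}-x_l^*|\leq KB\epsilon$ for all $l\in\cL^+$.
\fin
\end{corollary}

\begin{IEEEproof}
Choose $K$ so that $\|\x-\x^*\|_\infty\leq K(U(\x^*)-U(\x))$ at the finitely many vertices of $\cC_0$. By convexity this holds on all of $\cC_0$. The truncation of $\tilde\x$ at $\bar x$ lies in $\cC_0$ by Lemma~\ref{limit}, and its utility is at least $U(\x^*)-B\epsilon$ by Lemma~\ref{drift}.
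\end{IEEEproof}

Under either condition of Theorem~\ref{static}, the admitted links thus lose only $O(\epsilon)$, and the new link learns $\hat x$ to within $O(\epsilon)$. In the setting of Proposition~\ref{wheel}, the new link instead obtains at least $\bar x-O(\epsilon)$, although it should be rejected. This happens even when $\bar x=1/3$, where $\hat x=0$.

\section{Capacity Region}

To use condition (a) without knowing $\cC$, we need bounds on $\kappa_l$. Recall that $H$ is a line graph when links interfere exactly if they share a node.

\begin{lemma}
\label{kappa}
If $H$ is perfect, or is the line graph of a multigraph, then $\kappa_l\leq1$ for all $l\in\cL$. For arbitrary $H$, $\kappa_l\leq n^{n/2}$.
\fin
\end{lemma}

The proof is in Appendix~\ref{app_kappa}. Together with Theorem~\ref{static}(a) it gives the following.

\begin{corollary}
\label{classes}
If $H$ is perfect or the line graph of a multigraph, then \eqref{published} makes the weights safe. For arbitrary $H$, the same holds after the right side of \eqref{published} is divided by $n^{n/2}$.
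\fin
\end{corollary}

We do not claim that $n^{n/2}$ is the best divisor. Proposition~\ref{wheel} shows that for even $n\geq6$ it must be at least $(n-2)/2$. The constants $\kappa_l$ themselves cannot be lowered, in the following sense, which is proved in Appendix~\ref{app_sharp}.

\begin{lemma}
\label{sharp}
Fix $H$ and $l\in\cL$. There are channel means and a rate $\bar x$, at which the admitted links can be served, such that no weights with $\kappa_l\,u_n\bar c_n\geq u\,\bar c_l$ are safe.
\fin
\end{lemma}

\section{Conclusions}

The weight condition of \cite{JY} protects admitted links when the conflict graph is perfect or a line graph, but it fails on odd wheels. One tight constraint of the capacity region gives a short proof of a corrected condition that is valid for every conflict graph. The stochastic bounds of \cite{JY} hold as published, and they need no condition on the ratio of the weights.

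\appendices

\section{Proof of Lemma \ref{drift}}
\label{app_drift}

Let $V(t)=\frac12E\|\q(t)\|^2$. Squaring \eqref{queue} gives
\begin{equation*}
q_l(t+1)^2\leq q_l(t)^2+2q_l(t)\big(a_l(t)-c_l(t)s_l(t)\big)+a_l(t)^2+1 .
\end{equation*}
Sum over $l\in\cL^+$ and take expectations:
\begin{align}
&V(t+1)-V(t)\notag\\
&\quad\leq B+E\sum_l q_l(t)\big(x_l(t)-\bar c_ls_l(t)\big) \label{d1}\\
&\quad\leq B+E\sum_l q_l(t)\big(x_l(t)-z_l\big) \label{d2}\\
&\quad\leq B+\frac1\epsilon\big(E[U(\x(t))]-U(\z)\big). \label{d3}
\end{align}
Step \eqref{d2} follows from \eqref{scheduler}, because $\z$ is an average of vectors $(\bar c_ls_l)_l$ with $\mathbf{s}\in\cS$. Step \eqref{d3} compares $x_l(t)$ with $z_l$ in \eqref{allocator}. Average over $t=1,\dots,T$. Since $V\geq0$ and $U$ is concave,
\begin{equation*}
U(\mathbf{m}(T))\geq U(\z)-B\epsilon-\epsilon V(1)/T .
\end{equation*}
The lemma follows by continuity of $U$. \hfill$\blacksquare$

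\section{Proof of Lemma \ref{limit}}
\label{app_limit}

Since $U$ is bounded, \eqref{d3} gives $V(T+1)=O(T)$, and so $E[q_l(T+1)]=O(\sqrt T)$. By \eqref{queue}, $q_l(T+1)\geq\sum_{t\leq T}(a_l(t)-c_l(t)s_l(t))$. Hence
\begin{equation*}
m_l(T)\leq\frac1T\sum_{t=1}^T\bar c_lE[s_l(t)]+O(T^{-1/2}).
\end{equation*}
The averages on the right form a vector of $\cC$, which is compact and down-closed. Thus $\tilde\x\in\cC$.

For the second claim, comparison with $0$ in \eqref{allocator} gives $q_l(t)x_l(t)\leq u_l\bar x/\epsilon$. Comparison with one-link schedules in \eqref{scheduler} gives $\sum_lq_l(t)\bar c_ls_l(t)\geq\max_l\bar c_lq_l(t)$. The computation leading to \eqref{d1}, conditioned on $\q(t)=\q$, therefore bounds the drift of $\frac12\|\q\|^2$ by
\begin{equation*}
B+\frac{\bar x}{\epsilon}\sum_lu_l-\max_l\bar c_lq_l .
\end{equation*}
This is bounded above, and it is at most $-1$ outside a finite set of states. By Foster's criterion the irreducible chain is positive recurrent. As $E[\x(t)\mid\q(t)]$ is a fixed bounded function of $\q(t)$, the ergodic theorem shows that $\mathbf{m}(T)$ converges. \hfill$\blacksquare$

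\section{Proof of Lemma \ref{kappa}}
\label{app_kappa}

If $H$ is perfect, then $\cP$ is defined by $\y\geq0$ and the inequalities $\sum_{l\in Q}y_l\leq1$ for the cliques $Q$ of $H$ \cite{Chvatal}.

If $H$ is the line graph of a multigraph $G$, then $\cP$ is the matching polytope of $G$. By \cite{Edmonds} it is defined by $\y\geq0$ and two families of inequalities. The sum of $y_l$ over the edges at a node is at most $1$, and the sum over the edges inside an odd set $A$ of nodes is at most $(|A|-1)/2$.

Every facet inequality of a full-dimensional polytope occurs, up to a positive factor, in any finite linear description. In both cases, then, the nonzero entries of each $\w\in\cW$ are equal, and $\kappa_l\leq1$.

For arbitrary $H$, a facet $\w\cdot\y=1$ contains $n$ linearly independent schedules. So $M\w=\mathbf{1}$ for an invertible $0/1$ matrix $M$. If $w_n>0$, Cramer's rule expresses $w_l/w_n$ as a quotient of two determinants of $0/1$ matrices. The denominator is a nonzero integer. By Hadamard's inequality, the numerator is at most $n^{n/2}$ in absolute value. \hfill$\blacksquare$

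\section{Proof of Lemma \ref{sharp}}
\label{app_sharp}

Take $\w\in\cW$ attaining $\kappa_l$, and a point $\y$ in the relative interior of its facet. All coordinates of $\y$ are positive. Set
\begin{equation*}
\bar x=\min_{i\in\cL^+}y_i,\qquad \bar c_i=\frac{\bar x}{y_i}\ \ (i\in\cL),\qquad \bar c_n=\frac{\bar x}{2y_n}.
\end{equation*}
These means lie in $(0,1]$. The rate vector of $\y$ is $(\bar x,\dots,\bar x,\bar x/2)$, and it equals $\x^\circ$ because the facet is tight and $w_n>0$.

Now lower $y_l$ by $\delta$ and raise $y_n$ by $\kappa_l\delta$. For small $\delta>0$ the point stays in the facet and its rate vector stays in $\cC_0$. The utility changes by $\delta(\kappa_lu_n\bar c_n-u\bar c_l)\geq0$, so $\x^\circ$ is not the unique solution of \eqref{problem}. \hfill$\blacksquare$

\end{document}
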